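\documentclass[11pt,onecolumn]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\rr{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\newcommand{\hull}[1]{\mathbb{H}\left\{#1\right\}}
\newcommand{\op}[1]{\mathtt{int}\left\{#1\right\}}
\renewcommand\labelenumi{\roman{enumi})}

\title{A Short Proof of the Two-Pursuer Reduction\\for a Multi-Pursuer Single-Evader Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a planar game in which several pursuers, with a common positive capture radius, chase one evader having the same maximum speed. Casini and Garulli showed that if the evader is in the capture region of the team, but not in the interior of the convex hull of the pursuers, then some pair of pursuers has an optimal capture point to which no other pursuer is closer. Their switching pursuit strategies rest on this theorem. A short direct proof is given here, which uses no auxiliary lemmas and no differentiation. The evader picks the best heading in a half circle, and the required pair consists of two pursuers that intercept this heading first, one from each side.
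\end{abstract}

\noindent Keywords: Pursuit-evasion games; minimum-time capture; switching strategies.

\section{Introduction}\label{sec:intro}

A basic question in cooperative pursuit is how many members of a team actually affect the outcome of the game. It matters because explicit solutions are known mostly for small teams. Planar games with two pursuers go back to Isaacs \cite{isaacs} and have been solved in several settings \cite{garcia,pachter}, including that of equal speeds and positive capture radius \cite{cg22}. For larger teams, capture conditions \cite{psh} and open-loop optimal solutions \cite{vonmoll} are available. In reach-avoid games, convexity bounds the number of useful pursuers \cite{yan,zhao}.

For the minimum-time game with equal speeds, Casini and Garulli \cite{cg} introduced a \emph{switching condition} under which two pursuers do as well as the whole team (see also \cite{cgcdc,cgscl}). Their central result \cite[Theorem~4]{cg} is that this condition holds whenever the evader is in the capture region but not in the interior of the convex hull of the pursuers. Their guarantees for fixed-point pursuit and pure pursuit are deduced from it. The proof selects the pair with the least capture time and argues by contradiction. It uses a monotonicity lemma, obtained by differentiating the expression of the capture time, a second lemma on the possible locations of a third pursuer, and a fictitious pursuer linking the two.\footnote{All theorem numbers and comparisons refer to the arXiv text \cite{cg}. The proofs in \cite{cgcdc,cgscl} have not been compared.}

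The contribution of this paper is a simpler proof of that theorem, under the same assumptions. The idea is to optimize over headings of the evader instead of pairs of pursuers. If the pursuers that first intercept a heading are all on one side, the evader gains time by turning away from them. At the best heading there is therefore one on each side, and these two form the required pair. The proof uses only the formulas defining the two-pursuer capture time and capture point. For completeness, short derivations are also given for the consequences drawn in \cite{cg}; those that guarantee capture rely, as they do there, on the two-pursuer solution of \cite{cg22}.

The ingredients are not new. The interception time along a heading is the polar equation of the boundary of the evader's dominance region, a notion due to Isaacs; see, e.g., \cite[Lemma~1]{zhao}. Optimization over directions or straight paths of the evader appears in \cite{psh,vonmoll}. The fact that two active constraints determine the optimum is a one-dimensional instance of the Helly-type principle discussed in \cite{zhao}. Finally, the observation on chords in Step~2 below is also made in the proof of \cite[Lemma~2]{cg}.

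The game and the two-pursuer solution are recalled in Section~\ref{sec:game}. Section~\ref{sec:main} contains the new proof, and Section~\ref{sec:strategies} applies the result to switching strategies. Section~\ref{sec:conclusions} concludes the paper.

\subsection{Notation and definitions}
A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. We write $\overline{VW}$ for the segment joining $V$ and $W$, and $\cC(P,r)$ for the closed disc with center $P$ and radius $r$. The convex hull, interior and boundary of a set $\mathcal A\subset\rr^2$ are $\hull{\mathcal A}$, $\op{\mathcal A}$ and $\partial\mathcal A$. The unit vector with angle $\theta$ is $u_\theta=[\cos\theta,\sin\theta]'$.

\section{Multi-pursuer single-evader game}\label{sec:game}

An evader $E$ and $p\ge2$ pursuers $P_1,\ldots,P_p$ move in $\rr^2$, each choosing its own velocity, of norm at most $1$. The game ends with capture as soon as some pursuer is at distance $r>0$ from the evader. The pursuers minimize the capture time and the evader maximizes it. As in \cite{cg}, it is assumed throughout that the game has not yet ended, i.e.,
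\begin{equation}\label{eq:alive}
\|P_k-E\|>r,\quad k=1,\ldots,p.
\end{equation}
The convex hull of the pursuers, the capture region of a pair, and the capture region of the team are, respectively,
\[
\cP=\hull{P_1,\ldots,P_p},\qquad
\cD_{ij}=\op{\hull{\cC(P_i,r)\cup\cC(P_j,r)}},
\]
\[
\cM=\op{\hull{\bigcup_{k=1}^p\cC(P_k,r)}}.
\]

\subsection{Solution of the two-pursuer game}\label{sec:two}

Let $E\in\cD_{ij}$. We call \emph{pair frame} an orthonormal frame in which $P_i=[-d,0]'$ and $P_j=[d,0]'$. In this frame $E=[x,y]'$ with $|y|<r$. The \emph{capture time} of the pair is
\begin{equation}\label{eq:T}
T_{ij}=\frac{\kappa r+|y|\sqrt{\kappa^2-4x^2(r^2-y^2)}}{2(r^2-y^2)},
\qquad \kappa=d^2-x^2+y^2-r^2,
\end{equation}
and its \emph{capture point} is
\begin{equation}\label{eq:H}
H_{ij}=\Big[\,0,\ y\pm\sqrt{T_{ij}^2-x^2}\,\Big]',
\end{equation}
where the sign is that of $y$. If $y=0$, both signs are allowed. The names are justified by the following result of \cite{cg22}, which is not needed for Theorem~\ref{th:main}.

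\begin{proposition}\label{prop:two}
If $E\in\cD_{ij}$, then $P_i,P_j$ have a strategy $\psi^{ij}$ which captures the evader within time $T_{ij}$, whatever the evader does. Under optimal play in the two-pursuer game, the three agents head straight for $H_{ij}$ at unit speed, and capture takes exactly $T_{ij}$.
\end{proposition}

\section{Switching condition}\label{sec:main}

In this section, the switching condition of \cite{cg} is recalled and the main theorem is proved.

\begin{definition}\label{def:switch}
The pair $P_i,P_j$ satisfies the \emph{switching condition} if $E\in\cD_{ij}$ and, for a point $H_{ij}$ given by \eqref{eq:H},
\begin{equation}\label{eq:switch}
\|H_{ij}-P_k\|\ge T_{ij}+r,\quad k=1,\ldots,p.
\end{equation}
\end{definition}

Theorem~4 in \cite{cg} assumes $E\in\big(\bigcup_{i,j}\cD_{ij}\big)\backslash\op{\cP}$. Since every $\cD_{ij}$ is contained in $\cM$, it is covered by the next statement, which is the form given in \cite[Remark~1]{cg}.

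\begin{theorem}\label{th:main}
Let \eqref{eq:alive} hold. If $E\in\cM\backslash\op{\cP}$, then some pair of pursuers satisfies the switching condition.
\end{theorem}

\begin{proof}
Place the origin at $E$. For every unit vector $u$ and $t\ge0$, expanding the squares gives
\begin{equation}\label{eq:id}
\|tu-P_k\|^2-(t+r)^2=\big(\|P_k\|^2-r^2\big)\big(1-t f_k(u)\big),
\qquad
f_k(u)=\frac{2(r+u'P_k)}{\|P_k\|^2-r^2}.
\end{equation}
When $f_k(u)>0$, its reciprocal is the time $P_k$ needs to intercept an evader running along $u$. Let $F(u)=\max_k f_k(u)$. Then $F(u)>0$, since otherwise all the discs $\cC(P_k,r)$ would lie in the half-plane $\{X\colon u'X\le0\}$, contradicting $0\in\cM$.

\smallskip
\emph{Step 1: the best heading.}
Since $0\notin\op{\cP}$, the pursuers lie in a closed half-plane bounded by a line through the origin. After a rotation, $P_k=-\|P_k\|u_{\theta_k}$ with $\theta_k\in[0,\pi]$, so that $u_\theta'P_k=-\|P_k\|\cos(\theta-\theta_k)$. Thus, for $\theta\in[0,\pi]$, the value $f_k(u_\theta)$ increases strictly with $|\theta-\theta_k|$, and by \eqref{eq:alive} it is negative at $\theta=\theta_k$.

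Let $\theta$ minimize the continuous function $F(u_\theta)$ on $[0,\pi]$. Set $u=u_\theta$, and call $k$ \emph{active} if $f_k(u)=F(u)$. No active $k$ has $\theta_k=\theta$, because $F(u)>0$. If all the active $\theta_k$ were on the same side of $\theta$, moving $\theta$ slightly towards them would decrease $F$. Hence there are active indices $i,j$ with
\begin{equation}\label{eq:sides}
0\le\theta_i<\theta<\theta_j\le\pi .
\end{equation}
Set $T=1/F(u)$ and $H=E+Tu$. By \eqref{eq:id},
\begin{equation}\label{eq:empty}
\|H-P_k\|\ge T+r\quad\text{for all $k$, with equality for $k=i,j$.}
\end{equation}
It remains to check that $E\in\cD_{ij}$ and that $T,H$ are given by \eqref{eq:T}--\eqref{eq:H}.

\smallskip
\emph{Step 2: the chord.}
By \eqref{eq:sides}, the direction $-u$ lies strictly inside the angle $P_iEP_j$, which is at most $\pi$. So $\overline{P_iP_j}$ contains, strictly between its endpoints, a point $Z=E-su$ with $s\ge0$. By \eqref{eq:empty}, this segment is a chord of $\cC(H,T+r)$. Therefore $T+s=\|H-Z\|<T+r$. Thus $\|E-Z\|=s<r$, and $E\in\cD_{ij}$.

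\smallskip
\emph{Step 3: substitution.}
Pass to the pair frame, and write $u=[a,b]'$ there. The point $H$ is on the vertical axis and $Z$ is on the horizontal one, so
\[
x=-Ta,\qquad y=sb,\qquad H=[0,\ y+Tb]'.
\]
Since $a^2+b^2=1$, the equality $d^2+(y+Tb)^2=(T+r)^2$ in \eqref{eq:empty} reads $\kappa=2T(r-sb^2)$. The radicand in \eqref{eq:T} is then
\[
4T^2\big[(r-sb^2)^2-(1-b^2)(r^2-s^2b^2)\big]=4T^2b^2(r-s)^2,
\]
and $0\le s<r$ gives
\[
T_{ij}=\frac{2Tr(r-sb^2)+2Tsb^2(r-s)}{2(r^2-s^2b^2)}=T.
\]
Moreover, $|Tb|=\sqrt{T^2-x^2}$, and $Tb$ has the sign of $y=sb$ when $y\ne0$. So $H$ is given by \eqref{eq:H}, and \eqref{eq:empty} yields \eqref{eq:switch}.
\end{proof}

Notice that collinear or coincident pursuers, and an evader on $\partial\cP$, need no separate treatment. Steps 1 and 2 replace the two lemmas and the contradiction argument of \cite{cg}. The fact checked in Step~3 is needed there as well, in the equality $T_{jq}=T_{ij}$ asserted for the fictitious pursuer $P_q$.

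\begin{remark}
When $y=0$, one cannot require \eqref{eq:switch} for both signs in \eqref{eq:H}. Take $r=1$, $E=0$, $P_1=[-3,0]'$, $P_2=[3,0]'$ and $P_3=[0,-4]'$. Only the pair $P_1,P_2$ has $E$ in its capture region. One finds $T_{12}=4$ and $H_{12}=[0,\pm4]'$, and \eqref{eq:switch} holds only for the upper point.
\end{remark}

Identity \eqref{eq:id} also gives the meaning of the switching condition for the game, established in \cite[Theorem~2]{cg}.

\begin{theorem}\label{th:value}
Let \eqref{eq:alive} hold and let $P_i,P_j$ satisfy the switching condition at time $0$. Then $\psi^{ij}$ guarantees capture within time $T_{ij}$, while an evader running straight to $H_{ij}$ at unit speed cannot be captured earlier by any pursuer. Hence, the optimal capture time of the whole team is $T_{ij}$.
\end{theorem}

\begin{proof}
The first claim is Proposition~\ref{prop:two}. For the second, let $E(0)=0$ and write $H_{ij}=T_{ij}u$, where $\|u\|=1$ by \eqref{eq:H}. From \eqref{eq:switch} and \eqref{eq:id} one gets $T_{ij}f_k(u)\le1$ for all $k$. So $tf_k(u)<1$ for $0\le t<T_{ij}$, and \eqref{eq:id} gives $\|tu-P_k(t)\|\ge\|tu-P_k(0)\|-t>r$.
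\end{proof}

\section{Switching pursuit strategies}\label{sec:strategies}

In a switching strategy, the team follows a preliminary plan until a pair satisfies the switching condition, and that pair then plays $\psi^{ij}$. By Theorem~\ref{th:main}, the plan only has to bring the evader to $\partial\cP$. The next result covers the three kinds of plans treated in \cite[Theorems~5--7]{cg}, following the same route.

\begin{theorem}\label{th:plans}
Let $E(0)\in\cM(0)$ and $\bar t>0$, and assume one of the following:
\begin{enumerate}
\item $\|P_k(\bar t)-P_l(\bar t)\|\le\sqrt3\,r$ for all $k,l$;
\item all pursuers go straight to a fixed point $Q$ at speed at least $\varepsilon>0$ and stop there, and $\bar t=\max_k\|P_k(0)-Q\|/\varepsilon$;
\item all pursuers use pure pursuit, $\dot P_k=(E-P_k)/\|E-P_k\|$, and $\bar t=\sum_k\|E(0)-P_k(0)\|$.
\end{enumerate}
If no capture occurs in $[0,\bar t]$, then some pair satisfies the switching condition before time $\bar t$.
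\end{theorem}

\begin{proof}
If $E(0)\notin\op{\cP(0)}$, Theorem~\ref{th:main} applies at time $0$. Otherwise, it suffices to show that $E(t)\notin\cP(t)$ for some $t\le\bar t$. Indeed, by continuity $E\in\partial\cP\subset\cM$ at an earlier time, and Theorem~\ref{th:main} applies then. Suppose therefore that $E\in\cP$ throughout $[0,\bar t]$.

At time $\bar t$, the evader lies in a possibly degenerate triangle of pursuers, two of which subtend an angle of at least $2\pi/3$ at $E$. By \eqref{eq:alive} and the law of cosines, their distance exceeds $\sqrt3\,r$. This contradicts i), and also ii), which is a special case of i).

In case iii), the distances $\delta_k=\|E-P_k\|$ satisfy $\dot\delta_k=(E-P_k)'\dot E/\delta_k-1\le0$ almost everywhere. Since $E\in\cP$, at least one of the products $(E-P_k)'\dot E$ is nonpositive. Hence $\sum_k\dot\delta_k\le-1$ and $\sum_k\delta_k(\bar t)\le0$, which contradicts \eqref{eq:alive}.
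\end{proof}

The sum of distances used in case iii) also serves as a Lyapunov function in \cite{patra}, for a slower evader.

\begin{remark}
With switching strategies allowed, the solution of the game of kind in \cite[Theorem~1]{cg} follows too. If $E\in\cM$, capture is guaranteed by Theorem~\ref{th:plans} and Proposition~\ref{prop:two}. If $E=0\notin\cM$, separation provides a unit vector $u$ with $r+u'P_k\le0$ for all $k$. Then \eqref{eq:id} gives $\|tu-P_k\|>t+r$ for all $t\ge0$, and the evader escapes by running along $u$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The two-pursuer reduction of Casini and Garulli, for an evader in the capture region but not in the interior of the pursuers' convex hull, has been obtained by minimizing one function of one angle. The two hypotheses have separate roles: $E\in\cM$ makes the function positive, while $E\notin\op{\cP}$ confines the relevant angles to a half circle. The minimizer provides the pair, the capture point and the capture time together. The minimum-time problem for a general position of the evader inside the convex hull is not addressed by this argument.

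\end{document}
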